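# Phase Transitions in Attention by Ridge Regression: A Short Proof of Copy Head Emergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Lavie et al. (arXiv:2606.12058) reduce the Bayesian posterior of an attention head trained on a copy task to two order parameters. They find a first-order transition for softmax attention, and a second-order transition followed by a crossover for linear attention. We give a short, elementary proof. After the tokens are centered, the prior term is a minimum-norm problem that can be solved by inspection, and the data term is a pair of scalar ridge regressions. This yields the same reduced action, including the coefficients previously fitted numerically. The transitions then follow from second-derivative tests. One claim has to be restricted. The crossover is smooth when the context length is at most the square of the vocabulary size, which covers the original working point. It contains a jump when the context is long and the vocabulary is fixed.

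## 1 Introduction

Induction heads form abruptly in trained transformers [2], and their first component is a head that copies the previous token. Lavie et al. [1] explain the appearance of this component as a phase transition in the number $P$ of training sequences. For context length $L$ and vocabulary size $V$, their main result has three parts:

1. The posterior over attention patterns has a closed form, which becomes an explicit function of two variables on the plane of pooling and copy patterns.
2. Linear attention starts pooling continuously at $P\sim V^2$ and crosses over to copying at $P\sim L^{3/2}V^{1/2}$.
3. Softmax attention jumps from pooling to copying at $P\sim L\ln^2L$.

Their derivation works in function space. It uses conjugate fields, a large-deviation argument, a numerically determined pseudo-inverse, and twelve operator contractions in a Fourier basis. The jump is found by numerical minimization, and smoothness of the crossover is argued from symmetry and a toy model. We stay in weight space, where none of these steps is needed.

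**The contributions of this paper are:**

- We derive the closed-form posterior and the exact reduced action from one choice of features (Proposition 1 and Theorem 2).
- We prove the second-order transition for all $L,V\ge2$, and the first-order transition for all $L\ge24$, with its sharp asymptotic location (Theorems 3 and 5).
- We locate the crossover for all $V$ and prove that it is analytic for $L\le V^2$. Without a restriction of this kind the smoothness claim is false (Proposition 4).

As in [1], the transitions concern the posterior restricted to the order-parameter plane, under the equivalent-kernel likelihood.

### 1.1 Related Work

**Bayesian attention.** The model, the order parameters and the predicted phases are due to [1], and we know of no other derivation of them. Infinite-width limits of attention were studied in [3]. The weight-space view of Gaussian processes and the equivalent kernel are standard [4, 5].

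**Transitions in regularized networks.** Ziyin, Li and Meng [6] and Ziyin and Ueda [7] eliminate layers of a weight-decayed linear network to obtain a scalar landscape, and classify its transitions. Chakravarty et al. [8] develop the corresponding Landau theory. Our treatment of the continuous onset follows this pattern. Transitions in other solvable attention models appear in [9, 10].

**Borrowed techniques.** Splitting a function of independent variables into constant, linear and bilinear parts goes back to Hoeffding [11]. The monotonicity of minimizers in Appendix C is the one-dimensional case of Topkis's argument [12]. Both are written out where they are used.

## 2 A Single Attention Head on the Copy Task

An input $X\in\{0,1\}^{L\times V}$ has independent uniform one-hot rows $x^a$, and $L,V\ge2$. Its target is $SX$, where $S_{ab}=\delta_{a-1,b}$ is the cyclic shift. The network of [1] is

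$$
h^a=W^{\rm emb}x^a+\mathbf p^a\in\mathbb R^d,\qquad Z^{ab}=\frac{h^{a\top}W^Gh^b}{\sqrt d},\qquad f^a=\sum_bG^{ab}\,W^Oh^b .
$$

Here $G=Z/L$ for linear attention, and $G=\mathrm{softmax}(Z)$ row by row for softmax attention. All weights are independent centered Gaussians. Their variance is $1$ in $W^{\rm emb}$ and $\mathbf p^a$, $g_W/d$ in $W^G$, and $g_O/d$ in $W^O$. The likelihood is Gaussian with variance $\sigma^2$.

**Scaling.** We set $g_W=\bar g_W/\chi$, $g_O=\bar g_O/\chi$ and $\sigma^2=L\bar\sigma^2/\chi$, and send $d\to\infty$ and then $\chi\to\infty$. The equivalent-kernel (EK) likelihood replaces the sum over training sequences by $P\,\mathbb E_X$, so $P>0$ becomes a real parameter. Throughout,

$$
n=L-1,\qquad k=V-1,\qquad \rho=\frac V{L+V},\qquad \gamma=\frac{\bar g_O}{\bar g_W},\qquad \epsilon=\frac{LV\bar\sigma^2}{\bar g_OP}.
$$

Matrix norms are Frobenius norms, and $\Pi=\mathbf 1_L\mathbf 1_L^\top/L$ is the pooling matrix.

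## 3 Copy Head Emergence in Weight Space

### 3.1 Network Prior in Centered Features

Write $X=\bar X+\tilde X$ with $\bar X=\mathbf 1_L\mathbf 1_V^\top/V$. The rows $\tilde x^a$ of $\tilde X$ are independent and centered. Their covariance is $Q/V$, where $Q=I-\mathbf 1_V\mathbf 1_V^\top/V$ is a projection of rank $k$, and $\tilde X=\tilde XQ$. Define

$$
D=\rho^{-1/2}\,\Pi+(I-\Pi),\qquad \Phi_X=[\,D\mid\tilde X\,].
$$

Since $D^2=I+\bar X\bar X^\top$, the input kernel factors as

$$
C_{XX'}:=I+XX'^\top=\Phi_X\Phi_{X'}^\top .
$$

Given the embeddings, the scores $Z^{ab}$ and the values $W^Oh^b$ are independent centered Gaussian families. Their covariances are built from the overlaps $h^a_X\cdot h^b_{X'}/d$, which converge to $(C_{XX'})_{ab}$ by the law of large numbers. The limiting covariances are $g_W\,C\otimes C$ and $g_O\,C$. Hence, jointly over the finitely many inputs, the network converges in law to

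$$
Z_X=\Phi_XW\Phi_X^\top,\qquad f_X=G_X\Phi_XU, \tag{1}
$$

where $W$ and $U$ have independent $\mathcal N(0,g_W)$ and $\mathcal N(0,g_O)$ entries. With separate key and query matrices of inner dimension $d$, the central limit theorem over that dimension gives the same limit.

### 3.2 Network Posterior as a Minimum over Weights

For a training set $(X_\alpha)$ with stacked targets $Y$, write $C_{\alpha\beta}=C_{X_\alpha X_\beta}$. Let $\mathcal K$ and $\mathcal M$ have blocks $g_OG_\alpha C_{\alpha\beta}G_\beta^\top$ and $C_{\alpha\beta}\otimes C_{\alpha\beta}$.

**Proposition 1 (closed-form posterior).** *As $d\to\infty$, the posterior of the scores converges weakly to the law on the range of $\mathcal M$ with density proportional to $e^{-\mathcal S}$, where*

$$
\mathcal S=\frac12\mathrm{Tr}\,Y^\top(\mathcal K+\sigma^2I)^{-1}Y+\frac V2\ln\det(\mathcal K+\sigma^2I)+\frac{\langle Z,\mathcal M^\dagger Z\rangle}{2g_W}.
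$$

*Proof.* The likelihood is a positive, bounded, continuous function of the scores and values, so the posterior converges to that of (1). In (1), $Z\sim\mathcal N(0,g_W\mathcal M)$. Given $Z$, the $V$ columns of $Y$ are independent $\mathcal N(0,\mathcal K+\sigma^2I)$. Apply Bayes' rule. ∎

The convergence holds equally for the EK likelihood. We do not invert $\mathcal K+\sigma^2I$ or $\mathcal M$. Instead we use that a Gaussian integral equals the maximum of its integrand times a determinant. Integrating out $U$, and $W$ at fixed scores, gives

$$
\mathcal S=\frac{\chi}{2\bar g_O}F+\frac V2\ln\det\Big(I+\frac V\epsilon\,\mathbb E\,\Phi_X^\top G_X^\top G_X\Phi_X\Big)+\text{const},
$$

where

$$
F=\gamma\min\big\{\|W\|^2:\Phi_XW\Phi_X^\top=Z_X\ \forall X\big\}+\min_U\Big[\|U\|^2+\frac V\epsilon\,\mathbb E\|SX-G_X\Phi_XU\|^2\Big]. \tag{2}
$$

The logarithmic term is continuous, nonnegative and independent of $\chi$. The function $F$ is continuous and grows at least quadratically in the scores. By Laplace's method, the posterior restricted to any subspace of scores concentrates on the minimizers of $F$ there as $\chi\to\infty$. We call these minimizers the *MAP* patterns.

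The *loss per token* $\ell$ is $L^{-1}\mathbb E\|SX-f_X\|^2$ at the optimal $U$. Differentiating (2) at fixed scores gives

$$
\partial_PF=\bar g_O\,\ell/\bar\sigma^2. \tag{3}
$$

### 3.3 Reduction to Two Order Parameters

The ansatz of [1] takes the scores to be independent of the input and in the span of $\Pi$ and $S$. For both activations $G$ lies in the same span. We use the orthogonal basis $\Pi,\ S-\Pi$, whose squared norms are $1$ and $n$:

$$
Z=z\,\Pi+s\,(S-\Pi),\qquad G=m\,\Pi+t\,(S-\Pi).
$$

In the notation of [1], $m=\hat c_1+\hat c_G/\sqrt L$ and $t=\hat c_G/\sqrt L$.

**Theorem 2 (reduced action).** *On this plane,*

$$
F=\gamma(\rho^2z^2+ns^2)+\frac{L}{\epsilon+(L+V)m^2}+k\min_{u\in\mathbb R}\Big[u^2+\frac{(1-um)^2+n(1-ut)^2}{\epsilon}\Big]. \tag{4}
$$

*At the optimal $u$, put $p=um$, $\tau=ut$ and $r=\epsilon/(\epsilon+(L+V)m^2)$. Then*

$$
\ell=\frac{Lr^2+k(1-p)^2+nk(1-\tau)^2}{LV}. \tag{5}
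$$

*Proof.* We evaluate the two minima in (2).

**Prior term.** Split $W$ into blocks. The constraint reads

$$
Z=DW_{11}D+DW_{12}\tilde X^\top+\tilde XW_{21}D+\tilde XW_{22}\tilde X^\top\qquad\text{for all }X.
$$

Take an entry $(a,b)$ with $a\ne b$, multiply it by $\tilde x^a\tilde x^{b\top}$, and average. Only the last term survives, so $QW_{22}Q=0$, and that term vanishes for every $X$. Averaging the constraint itself now gives $W_{11}=D^{-1}ZD^{-1}$. Setting the other blocks to zero is feasible, so the minimum is

$$
\|D^{-1}ZD^{-1}\|^2=\rho^2z^2+ns^2 .
$$

**Data term.** Split $U$ into blocks $U_1,U_2$. Since $S\bar X=\bar X$ and the rows of $\tilde X$ are independent and centered,

$$
\mathbb E\|SX-G\Phi_XU\|^2=\|\bar X-GDU_1\|^2+\frac1V\sum_{a,b}\|S_{ab}Q-G_{ab}QU_2\|^2 .
$$

The matrix $GD$ preserves $\mathbf 1_L^\perp$ and multiplies $\mathbf 1_L$ by $m\rho^{-1/2}$. So the optimal $U_1$ is a multiple of $\bar X$, whose squared norm is $L/V$. This scalar ridge regression has residual $r\bar X$, and its value is the middle term of (4).

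Any component of $U_2$ orthogonal to $Q$ only adds to the cost. Hence $U_2=uQ$, at cost $k\,[u^2+\|S-uG\|^2/\epsilon]$. Finally, $\|S-uG\|^2=(1-um)^2+n(1-ut)^2$. Adding the two squared residuals gives (5). ∎

The minimum over $u$ is explicit:

$$
\min_u\Big[u^2+\frac{\|S-uG\|^2}{\epsilon}\Big]=\frac1\epsilon\Big[L-\frac{\langle S,G\rangle^2}{\epsilon+\|G\|^2}\Big]=\frac1\epsilon\Big[L-\frac{(m+nt)^2}{\epsilon+m^2+nt^2}\Big]. \tag{6}
$$

With $(z,s)=L(m,t)$, the function $\chi F/(2\bar g_O)$ is exactly $\mathcal S_{\rm NNGP}+\mathcal S_{\rm data}$ of [1]. The summed pseudo-inverse fitted there is $D^{-2}\otimes D^{-2}$.

**Linear attention: onset and crossover.** Here $(z,s)=L(m,t)$, and $F$ is even in $(m,t)$. Define

$$
P_0=\frac{L^2V\bar\sigma^2}{\sqrt{\bar g_O\bar g_W}},\qquad P_1=\frac{\rho P_0}{\sqrt{(L+1)(L+V-1)}},\qquad P_\times=\frac{P_0}{\sqrt{nk}} .
$$

Thus $P_1\asymp V^2$ for $L\ge V$, and $P_\times\asymp L^{3/2}V^{1/2}$. The ratio $\kappa=\sqrt n\,t/m$ compares the norms of the copy and pooling components of $G$.

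**Theorem 3 (linear attention).** *Write $c=P/P_\times$.*

1. *(Second-order transition.) There is $P_c<P_\times$, with $(1+\rho^3)^{-1/2}P_1<P_c<P_1$, such that the MAP is zero for $P\le P_c$ and nonzero for $P>P_c$. As $P\downarrow P_c$,*
$$
|(m,t)|\asymp(P-P_c)^{1/2},\qquad F(0)-\min F\asymp(P-P_c)^2 .
$$
2. *(Pooling.) On $(P_c,P_\times)$ the MAP is unique up to sign and analytic in $P$, and*
$$
0<\kappa\le \frac{c^2}{(1-c^2)\sqrt n}.
$$
3. *(Copying.) For fixed $c>0$ and $L\to\infty$, uniformly in $V$, every MAP satisfies*
$$
\tau=\Big(1-\frac1c\Big)_++O(L^{-1/4}),\qquad \ell=\frac{V-1}V\min(1,c^{-2})+O(L^{-1/4}).
$$
*If $c>1$, then $\kappa\gtrsim L^{1/4}$.*
4. *(Crossover.) If $L\le V^2$, the MAP is unique up to sign and analytic on all of $(P_c,\infty)$.*

The proof is in Appendix A. Lavie et al. argue that a second transition is impossible because the sign symmetry is already broken. That argument does not exclude a jump between two minima of the same sign, and such a jump does occur (Appendix B).

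**Proposition 4 (the crossover is not always smooth).** *For fixed $V$ and all sufficiently large $L$, no choice of MAP for linear attention is continuous on $[P_\times,2P_\times]$.*

The limiting loss curve in part 3 is nevertheless continuous for every $V$. In that sense the passage to copying is always gradual for linear attention.

**Softmax attention: the jump.** The softmax ignores $z$, so $z=0$ at the minimum. The copy position receives weight $e^s/(e^s+n)$, and each other position receives $1/(e^s+n)$. Thus $m=1$, and the order parameter $\hat a_G=\sqrt L\,(e^s-1)/(e^s+n)$ of [1] increases with the score gap $s$. Substituting in (6) gives $F=\gamma n\,\varphi(s)$ plus terms independent of $s$, where

$$
\varphi(s)=s^2-\lambda q(s),\qquad q=\frac1{R_0+\epsilon R_1},\qquad \lambda=\frac{kL}{\gamma n\epsilon}=\frac{\bar g_Wk\,P}{nV\bar\sigma^2}, \tag{7}
$$

$$
R_0=1+ne^{-2s},\qquad R_1=\frac{(1+ne^{-s})^2}{L}.
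$$

**Theorem 5 (softmax attention).** *Let $L\ge24$ and $s_L=\frac12\ln(n/3)>1$. There is $P^*\in(0,\infty)$ with the following properties.*

1. *(First-order transition.) Every MAP has $0<s<1$ for $P<P^*$, and $s\ge s_L$ for $P>P^*$. At $P^*$ there are global minima of both kinds, $\min F$ has a kink, and the loss drops discontinuously.*
2. *(Plateau.) For all $P<P^*$, $\ \ell\ge\frac{V-1}V\,(1-e^2/n)$.*
3. *(Sample complexity.) As $L\to\infty$ with $V,\bar g_O,\bar g_W,\bar\sigma^2$ fixed,*
$$
P^*=(1+o(1))\,\frac V{V-1}\,\frac{\bar\sigma^2}{4\bar g_W}\,L\ln^2L,
$$
*and the loss at $P^*$ drops from $(V-1)/V+o(1)$ to $o(1)$.*

The proof is in Appendix C. In [1] the uniform score is fixed by setting $z=s$ instead of $z=0$. That multiplies $\lambda$ by $n/(n+\rho^2)$ and changes nothing else in the statement or proof.

## 4 Comparison with the Earlier Predictions

The working point $L=25$, $V=5$ of [1] satisfies both $L\le V^2$ and $L\ge24$, so all of the qualitative predictions hold there.

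For linear attention, $P_1$ equals their threshold $P^*_{\hat c_1}$, and the exact threshold $P_c$ is slightly smaller. Their crossover estimate is the point where the curvature of (4) at the origin changes sign along $m=t$. It equals

$$
P^*_{\hat c_G}=P_0\sqrt{\frac{n+\rho^2}{LV(L+1)}},
$$

which is asymptotic to $\sqrt{(V-1)/V}\,P_\times$. For $\bar\sigma^2=1.2$ and $\bar g_O=\bar g_W=1$ we obtain $22.7<P_c<22.8$, $P^*_{\hat c_G}\approx322$ and $P_\times\approx383$. They quote $23$ and $322$, and observe copying take over beyond about $400$.

For softmax attention, their approximate threshold has the correct order $L\ln^2L$ and twice the sharp asymptotic constant. It corresponds to the trial value $\hat a_G=1$, where $q\to1/2$. At the true copy minimum, $q\to1$.

## 5 Discussion

The difference between the two activations is visible in (4) and (7). For linear attention, the gain from the data lies below its quadratic approximation at the origin, which forces a continuous onset. For softmax attention, the gain initially grows exponentially in the score gap while the cost is quadratic. A whole interval of gaps is therefore unstable at every sample size, and the minimizer must jump over it.

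**Limitations and Outlook.** The EK likelihood and the two-dimensional ansatz are assumptions shared with [1]. We do not prove that the unrestricted MAP lies in the plane. We have not found the largest $L$ for which the linear crossover is smooth at a given $V$. Nor do we exclude smaller jumps of the softmax MAP within either of its two phases.

# Appendix

## A Proof of the Transition for Linear Attention

Rescale by $(m,t)=\sqrt\epsilon\,(x,y)$ and $v=\sqrt\epsilon\,u$. Then (4) becomes

$$
\epsilon F=\mu(\rho^2x^2+ny^2)+\frac L{1+(L+V)x^2}+k\min_v\big[v^2+(1-vx)^2+n(1-vy)^2\big], \tag{8}
$$

with the single control parameter

$$
\mu=\gamma L^2\epsilon^2=(P_0/P)^2=nk/c^2 .
$$

### The continuous onset (part 1)

By (6), we have the exact identity $\epsilon(F-F(0))=\mu N-K+H$, where

$$
N=\rho^2x^2+ny^2,\qquad K=L(L+V)x^2+k(x+ny)^2,
$$

$$
H=\frac{L(L+V)^2x^4}{1+(L+V)x^2}+k(x+ny)^2\,\frac{x^2+ny^2}{1+x^2+ny^2}.
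$$

Let $\mu_c=\max K/N$ and $P_c=P_0/\sqrt{\mu_c}$. In the coordinates $(\rho x,\sqrt n\,y)$, the number $\mu_c$ is the top eigenvalue of a positive definite, nondiagonal $2\times2$ matrix. Its diagonal entries are

$$
\mu_1=(L+1)(L+V-1)/\rho^2\qquad\text{and}\qquad nk<\rho^3\mu_1 .
$$

The top eigenvalue exceeds both entries and is less than their sum. This gives the stated bounds on $P_c$.

Write $\zeta=(x,y)$. Since $x^2+ny^2\ge(x+ny)^2/L$, the two terms of $H$ control $x$ and $x+ny$ respectively. Hence

$$
\min(|\zeta|^2,|\zeta|^4)\lesssim H\lesssim|\zeta|^4,
$$

with constants depending only on $L,V$. For $\mu\ge\mu_c$ the origin is therefore the unique minimizer.

For $\delta=\mu_c-\mu>0$, we have $\mu N-K=-\delta N$ along the top eigenvector, so the origin is not a minimizer. For small $\delta$, a point on that line with $|\zeta|$ a small multiple of $\sqrt\delta$ gives $F(0)-\min F\gtrsim\delta^2$. On the other hand, every minimizer satisfies

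$$
H+\epsilon\,(F(0)-\min F)=K-\mu N\le\delta N\lesssim\delta|\zeta|^2 .
$$

The lower bound on $H$ gives $|\zeta|^2\lesssim\delta$, and hence $F(0)-\min F\lesssim\delta^2$. The lower bound on $F(0)-\min F$ gives $|\zeta|^2\gtrsim\delta$. Since $\delta\asymp P-P_c$, part 1 follows.

### Pooling and analyticity (parts 2 and 4)

Minimize (8) over $y$ first. This gives $y=kv/(\mu+kv^2)$ and leaves an even function of $x$ plus an even function of $v$ plus $k(1-xv)^2$.

For $P>P_c$, a minimizer has $xv>0$. Indeed, if $xv<0$, flipping the sign of $x$ lowers the value. If exactly one of $x,v$ vanishes, the derivative in that variable is nonzero. If both vanish, we are at the origin.

Up to sign we may therefore take $x,v\ge0$ and use $\xi=x^2$, $w=v^2$. The function to minimize is

$$
\Psi(\xi,w)=\big[\mu\rho^2\xi+Lr\big]+\big[kw+nk(1-\tau)\big]+k(1-p)^2, \tag{9}
$$

$$
r=\frac1{1+(L+V)\xi},\qquad \tau=\frac{kw}{\mu+kw},\qquad p=\sqrt{\xi w}.
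$$

Put $T=kp(p-1)$ and $\eta=nk\tau(1-\tau)$. The critical points in the open quadrant satisfy

$$
Lr(1-r)=\mu\rho^2\xi+T,\qquad \eta=kw+T. \tag{10}
$$

With $a=Lr(1-r)^2$ and $b=\tau\eta$, the second derivatives are

$$
\xi^2\Psi_{\xi\xi}=2a+\frac{kp}2,\qquad w^2\Psi_{ww}=2b+\frac{kp}2,\qquad \xi w\,\Psi_{\xi w}=kp\Big(p-\frac12\Big).
$$

Consequently

$$
\Delta:=\xi^2w^2\det\nabla^2\Psi=4ab+kp\,(a+b-pT). \tag{11}
$$

*It suffices to show that $\Delta>0$ at every critical point.* For fixed $w>0$, the function $\Psi(\cdot,w)$ is strictly convex, with slope $-\infty$ at $0$ and positive slope at infinity. Its minimum $\psi(w)$ is therefore smooth, and $\psi''=\det\nabla^2\Psi/\Psi_{\xi\xi}$ at the critical points. If $\psi''>0$ at all of them, there is at most one. The minimizer is then unique, and it is analytic in $\mu$ by the implicit function theorem.

If $p\le1$, then $T\le0$ and $\Delta>0$ by (11).

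**The case $c\le1$.** Here $\eta=c^2kw(1-\tau)^2<kw$, so (10) forces $T<0$, that is, $p<1$. For $c<1$ it also gives $(1-c^2)kw\le-T\le kp$. Since $\tau\le c^2w/n$ and $\kappa=\sqrt n\,\tau/p$, part 2 follows.

**The case $L\le V^2$.** Only critical points with $p>1$ remain, and for them $T>0$. Let $M=1+k(L+V)/L$. Then $M\ge V$ and $M-1\ge(V^2-1)/V$, so $M(M-1)\ge n$.

The first equation in (10) gives $T<Lr$ and $a>(1-r)T$. Also $w>1/\xi>(L+V)r$. The second equation therefore gives

$$
\eta>k(L+V)r+T,\qquad\text{so that}\qquad \eta>kLr\quad\text{and}\quad\eta>MT .
$$

Using $\tau>\eta/(nk)$, we find

$$
rT+\frac{T^2}k<\frac{\eta^2}{nk}\Big(\frac1M+\frac n{M^2}\Big)\le\frac{\eta^2}{nk}<b .
$$

Hence

$$
a+b>T+\frac{T^2}{k}>T+\frac{T^2}{kp}=pT,
$$

and $\Delta>0$. This proves part 4.

### The limiting loss curve (part 3)

The middle bracket of (9) equals $nk\,B(\tau)$, where

$$
B(\tau)=\frac{\tau}{c^2(1-\tau)}+1-\tau,\qquad B''\ge\frac2{c^2}\ \text{ on }[0,1).
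$$

It is minimal at $\tau_c=(1-1/c)_+$, which corresponds to $w_c=n(c-1)_+/c^2\le n/4$.

At the trial point $(\xi,w)=(L^{-1/2},w_c)$, the other two terms of (9) sum to at most

$$
\mu L^{-1/2}+L^{1/2}+k(1+L^{1/2}/4)=O(k\sqrt L).
$$

Every minimizer therefore satisfies

$$
Lr+k(1-p)^2+\frac{nk}{c^2}(\tau-\tau_c)^2=O(k\sqrt L), \tag{12}
$$

with a constant depending only on $c$. This gives $\tau=\tau_c+O(L^{-1/4})$, and (5) then gives the loss. It also gives $p=O(L^{1/4})$, so $\kappa=\sqrt n\,\tau/p\gtrsim L^{1/4}$ when $c>1$. ∎

## B Proof of the Jump inside the Crossover

Fix $V$, and let $L\to\infty$ with $c\in[1,2]$. At $c=1$ every MAP has $p<1$, as shown above. At $c=2$, (12) gives $\xi\gtrsim L^{-1/2}$ and $\tau\to1/2$. Hence $w\asymp L$ and $p\to\infty$. Since $p$ is a continuous function of the pattern and of $P$, it suffices to show that no MAP has $p=2$.

Suppose a critical point has $p=2$, so that $T=2k$. The second equation in (10) gives $w<n/4$. Hence $\xi=4/w>16/n$ and $r<1/17$. The first equation gives $2k<Lr<1/\xi$, so $\xi$ is bounded.

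Since $\mu\rho^2=O(1/L)$, the first equation now reads $Lr(1-r)=2k+O(1/L)$. Thus $r=O(1/L)$ and $a\to2k$. Moreover

$$
w=\frac{4(L+V)r}{1-r}=O(1),\qquad \tau\le \frac{c^2w}{n}\to0,\qquad b=\tau(kw+T)\to0 .
$$

By (11), $\Delta\to-4k^2$ uniformly in $c\in[1,2]$. For large $L$ the critical point is a saddle. ∎

## C Proof of the Transition for Softmax Attention

Write $R=R_0+\epsilon R_1$, so that $q=1/R\in(0,1)$ and $q'>0$. Every minimizer of $\varphi$ has $s>0$. Because $\varphi(s)\le\varphi(0)<0$, it also satisfies

$$
s^2<\lambda q(s)<\lambda. \tag{13}
$$

### No minimum lies in $[1,s_L)$

At a local minimum, $2s=\lambda q'$ and $2\ge\lambda q''$, so $s\,q''/q'\le1$. Now

$$
\frac{q''}{q'}=\frac{R''}{R'}-\frac{2R'}R .
$$

Since $R$ is a positive combination of $1$, $e^{-s}$ and $e^{-2s}$, we have $R''/R'\ge-2$. For $0\le s<s_L$,

$$
-\frac{R'}R\ge\min\Big(-\frac{R_0'}{R_0},-\frac{R_1'}{R_1}\Big)=\min\Big(\frac{2n}{n+e^{2s}},\frac{2n}{n+e^{s}}\Big)>\frac32 .
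$$

Thus $q''/q'>1$, which excludes a local minimum in $[1,s_L)$ for every $P$. This interval is nonempty because $n\ge23>3e^2$.

### The minimizer crosses the interval once (parts 1 and 2)

We have

$$
\lambda q'=\frac{kL}{\gamma n}\cdot\frac{|R_0'|/\epsilon+|R_1'|}{(R_0+\epsilon R_1)^2},
$$

whose derivative in $\epsilon$ is negative. Hence $\partial_P\partial_s\varphi<0$. For $s<s'$, the difference $\varphi(s')-\varphi(s)$ is therefore strictly decreasing in $P$. It follows that every minimizer at a larger $P$ is at least every minimizer at a smaller $P$.

For small $P$, all minimizers are below $1$ by (13). For large $P$ none is, because $\varphi'<0$ on $[0,1]$. Let $P^*$ be the supremum of the $P$ that have a minimizer below $1$. Monotonicity and the excluded interval give the dichotomy in part 1. Minimizers are locally bounded by (13), and their limits are minimizers. So at $P^*$ there are minimizers $s_-<1$ and $s_+\ge s_L$.

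By (3) and $\partial_P\partial_s\varphi<0$, the loss is strictly smaller at $s_+$ than at $s_-$. The two curves $P\mapsto F(s_\pm)$ thus touch $\min F$ from above at $P^*$ with different slopes. This is the kink.

The loss is $\ell=r^2/V+(k/V)\|S-uG\|^2/L$. Applying (6) with and without the ridge penalty gives

$$
1-\frac1{R_0}\le\frac{\|S-uG\|^2}L\le1-q . \tag{14}
$$

For $s<1$ we have $q\le1/R_0\le e^2/n$, which proves part 2.

### Location and size of the jump (part 3)

Set $P=P^*$. By (13) at $s_+$, we have $\lambda>s_L^2$. Hence $\epsilon=kL/(\gamma n\lambda)\to0$ and $r\to0$.

At the trial point $s'=s_L+\ln s_L$, we have $R_0\to1$ and $R_1\to0$, so $q(s')\to1$. Since $s_-$ is a global minimizer,

$$
s'^2-\lambda q(s')\ge\varphi(s_-)\ge-\lambda e^2/n .
$$

Therefore $\lambda\le(1+o(1))s_L^2$, and so $\lambda=(\frac14+o(1))\ln^2L$. By (7), this is the stated formula for $P^*$.

Finally, (13) gives $q(s_+)>s_L^2/\lambda\to1$. By (14), the loss tends to $k/V$ at $s_-$ and to $0$ at $s_+$. ∎
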